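# A Sharp Low-Degree Threshold for Federated Myopic Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of Ke and Honorio for federated myopic community detection can be improved. Each client reports on $M$ random nodes out of $n$. Only a small hidden fraction $\rho$ of the clients is informative, each with local signal-to-noise ratio $\lambda$. The consensus algorithm of Ke and Honorio recovers the communities from order $n\log n/(\rho^2M)$ clients, while the information-theoretic requirement is of order $n\log n/(\rho M)$.

For $\lambda>1$, we close this gap in polynomial time. For $\lambda<1$, where no single report reveals its local communities, we find a sharp threshold at
$$
K_{\rm comp}=\frac{n}{\rho^2M}\cdot\frac{(1-\lambda)^{3/2}e^{\lambda/2+\lambda^2/4}}{\lambda}
$$
clients. Above it, a polynomial-time server achieves exact recovery. Below it, every sum of arbitrary functions of at most $cn/M$ reports has vanishing correlation with the truth. For this class of estimators, the consensus guarantee can thus be improved by a logarithmic factor and no more. The proof rests on a new inequality for joint cumulants of products of random signs.

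## 1 Introduction

A federation of clients can know a network that none of its members knows. Ke and Honorio [8] formalized this for community detection. Each client observes a small subgraph and sends a censored copy to a server. The server adds the copies into a *consensus graph* and solves a semidefinite program (SDP). They give one condition under which the server recovers the communities exactly, and another under which no single report determines its local communities. The second condition is their confidentiality guarantee.

Their server never uses the clients' signal levels, so all reports receive the same weight. If only a fraction $\rho$ of the reports carries signal, the number of clients in their guarantee grows as $\rho^{-2}$. A server that could discard the other reports would pay only $\rho^{-1}$. This raises two questions:

- How many clients does an efficient server need when it is not told which reports are informative?
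- Does local confidentiality make the server's task computationally harder?

We show that the dependence on $\rho$ changes from linear to quadratic exactly when a single report falls below its own Kesten–Stigum threshold. The quadratic lower bound is unconditional for low-degree estimators, and a polynomial-time algorithm matches it, including the constant.

**Related Works.** Mixtures of informative and random participants come from crowdsourcing [7], where hard phases have been predicted by statistical physics [14]. The closest result for communities is due to Lei, Zhang and Zhu [11]. They locate a computational gap in multilayer block models up to logarithmic factors, through a low-degree testing bound. Their layers cover all nodes, and half are disassortative, so summing them cancels the signal. Sharp thresholds for other multilayer models [5, 12] also concern layers that cover all nodes. Here the views are small and different, and none is disassortative. Kunisky [10] proves sharp testing bounds against functions of low coordinate degree when each observation involves a fixed number of nodes. We use the same class of functions, but for estimation, with observations involving polynomially many nodes.

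Our lower bound follows the cumulant method of Schramm and Wein [15] and the dual certificates of Sohn and Wein [16]. The latter obtain sharp estimation thresholds for spiked Wigner and block models up to degree $n^{c}$ for some $c>0$. We need a certificate that treats a whole report as one variable, and a cumulant bound that remains effective on linearly many nodes. Our algorithm uses self-avoiding walks and color coding [2], as in Hopkins and Steurer [6]. The cycle factor in our constant is familiar from spin glasses and block models [1, 13].

**Summary of Our Contribution.**

- We prove a sharp low-degree lower bound on the number of clients in the confidential regime (Theorem 3). To our knowledge, it is the first computational lower bound for this model.
- We attain the bound in polynomial time. We also attain the information-theoretic rate, in polynomial time for $\lambda>1$ and in time $\exp(\tilde O(n/M))$ for every $\lambda$ (Theorem 2).
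- We prove a general cumulant inequality for random signs (Theorem 1).

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $y^U=\prod_{v\in U}y_v$. An edge is a two-element set of nodes. For an edge set $\alpha$, we let $\partial\alpha$ be its set of odd-degree nodes, and for a symmetric matrix $W$ we put $W_\alpha=\prod_{e\in\alpha}W_e$. The abbreviation w.h.p. means with probability tending to $1$.

### 2.1 Myopic Clients with Hidden Reliability

The label vector $y^*$ is uniform on $\{\pm1\}^n$, and $Y^*=y^*y^{*\top}$. Each client $k\in[K]$ independently receives a uniform $M$-element set $S_k\subseteq[n]$, where $M\ge2$, and an independent bit $B_k\sim\mathrm{Bernoulli}(\rho)$. Its field of view consists of all pairs in $S_k$, as in the experiments of [8]. We call the client *reliable* if $B_k=1$.

The client's *report* $W^{(k)}$ encodes its censored evidence graph. It has entry $+1$ on edges, $-1$ on viewable non-edges, and $0$ elsewhere. Given the labels, views and bits, the viewable entries are independent, with means
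$$
B_k\,\delta\,Y^*_{ij},\qquad \delta=\sqrt{\lambda/M}.
$$
This is the model of [8] with $p^{(k)}+q^{(k)}=1$ and $(1-2r^{(k)})(p^{(k)}-q^{(k)})=B_k\delta$.

**Definition 1 (Recovery with Hidden Reliability).**
**Unknown:** $Y^*$ and the bits $B_k$.
**Observation:** the parameters, the views $S_k$ and the reports $W^{(k)}$.
**Problem:** recover $Y^*$.

**Definition 2 (Client Degree).** An estimator has *client degree* at most $D$ if it can be written as $f=\sum_{J\subseteq[K],\,|J|\le D}f_J$, where $f_J$ is an arbitrary real function of all the views and of the reports $(W^{(k)})_{k\in J}$.

This class contains all polynomials of degree $D$ in the reports, even after arbitrary processing of each report. Our two thresholds are
$$
K_{\rm stat}=\frac{n\log n}{\rho M},\qquad
K_{\rm comp}=\frac{n}{\rho^2M\,\Gamma(\lambda)},
$$
where, for $0<\lambda<1$,
$$
\Gamma(\lambda)=\frac{\lambda}{1-\lambda}\exp\Big(\sum_{i\ge3}\frac{\lambda^i}{2i}\Big)
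=\frac{\lambda e^{-\lambda/2-\lambda^2/4}}{(1-\lambda)^{3/2}}.
$$

### 2.2 Central Server Algorithm

The *consensus SDP* of [8] for a set $J$ of clients is
$$
\text{maximize }\Big\langle\sum_{k\in J}W^{(k)},Y\Big\rangle\quad\text{subject to } Y_{ii}=1,\ Y\succeq0.
$$
Our server first builds a rough estimate of $Y^*$ and uses it to find the reliable clients. For a symmetric matrix $A$, define its correlation with the truth and the score of client $k$ by
$$
\bar A=\binom n2^{-1}\sum_eA_eY^*_e,\qquad
s_k(A)=\frac{1}{\delta\binom M2}\sum_eA_eW^{(k)}_e.
$$

**Algorithm 1.** The parameters $R=O(1)$, $L=O(\log n)$, $K_1<K$ and $\mu$ are fixed in Appendix C.

1. For each $k\le K_1$ and each pair $e$, compute $\Phi^{(k)}_e=\sum_{\alpha:\,\partial\alpha=e,\ |\alpha|\le R}\delta^{|\alpha|}W^{(k)}_\alpha$.
2. For $i\ne j$, average $\prod_{s=1}^L\big(\Phi^{(k_s)}_{v_{s-1}v_s}/\mu\big)$ over distinct nodes $i=v_0,v_1,\dots,v_L=j$ and distinct clients $k_1,\dots,k_L\le K_1$. Let $Z_{ij}$ be the color-coding approximation to this average.
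3. Let $A$ be $Z/\log n$ with its entries clipped to $[-1,1]$.
4. Solve the consensus SDP for the clients $k>K_1$ with $s_k(A)\ge1/(4\log n)$, and output the solution.

### 2.3 Discussion

Asymptotic statements assume that $\lambda>0$ is fixed and that, for some fixed $b>0$,
$$
n^b\le M\le n^{1-b},\qquad n^{-1/b}\le\rho\le n^{-b}. \tag{1}
$$
Theorem 3 does not need (1).

We depart from the conventions of [8] in two ways. Labels are independent instead of exactly balanced. Also, unreliable clients have $p^{(k)}=q^{(k)}$ instead of $p^{(k)}>q^{(k)}$. The second change is immaterial: for given $n$ and $K$, a sufficiently small positive gap multiplies every probability by $1\pm1/n$, which preserves our conclusions.

In this model, the local impossibility condition of [8, Theorem 3] reads $\lambda=O(1)$. In their recovery theorem, the Cheeger-type constant is $O(K\rho\delta M^2/n)$ and the variance term is $\Omega(KM^2/n)$. That theorem therefore asks for $K=\Omega(n\log n/(\rho^2M))$. Lemma 1 below confirms that this order suffices.

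## 3 A Cumulant Inequality for Random Signs

The result of this section does not depend on the federated model. The joint cumulant $\kappa(X_1,\dots,X_t)$ is the coefficient of $z_1\cdots z_t$ in $\log\mathbb E\exp(\sum_kz_kX_k)$. It is multilinear, and for $t\ge2$ it vanishes if an argument is constant.

**Theorem 1 (Cumulant Inequality).** Let $y$ be uniform on $\{\pm1\}^n$. Let $U_1,\dots,U_t\subseteq[n]$ have even sizes, and let $d_v$ be the number of these sets that contain $v$. Put $h(0)=1$, $h(d)=(d-1)^d$ for even $d\ge2$, and $h(d)=0$ for odd $d$. Then
$$
\kappa(y^{U_1},\dots,y^{U_t})^2\le\prod_{v\in[n]}h(d_v).
$$

Since $h(2)=1$, nodes of degree two cost nothing, and this preserves the sharp constant in Theorem 3. Since $h(d)\le e^{d}d!$, the bound can be summed over families of total size linear in $n$.

## 4 Federated Myopic Exact Recovery

**Theorem 2 (Exact Recovery).** Assume (1) and fix $\varepsilon>0$. There is $C=C(\lambda)$ such that the server can output $Y^*$ w.h.p. in each of the following cases.

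- (a) If $\lambda<1$ and $K\ge(1+\varepsilon)K_{\rm comp}$, in polynomial time, by Algorithm 1.
- (b) If $\lambda>1$ and $K\ge CK_{\rm stat}$, in polynomial time.
- (c) If $\lambda>0$ and $K\ge CK_{\rm stat}$, in time $\exp\big(O((n/M)\log^2n)\big)$.

In case (a), there is also an estimator $f$ of client degree $O(\log n)$ with $\mathbb E[fY^*_{12}]=1$ and $\mathbb Ef^2=O(1)$.

## 5 Impossibility of Low-Degree Recovery

We now state the main result.

**Theorem 3 (Sharp Lower Bound).** For all $\lambda,\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all $2\le M\le n$ and $0<\rho<1$. If
$$
K\le(1-\varepsilon)(1-\rho)K_{\rm comp},
$$
then every estimator $f$ of client degree at most $cn/M$ satisfies
$$
\big(\mathbb E[fY^*_{12}]\big)^2\le\frac Cn\,\mathbb Ef^2,
\qquad\text{and hence}\qquad
\mathbb E(f-Y^*_{12})^2\ge1-\frac Cn.
$$

The estimator $f=0$ has error $1$, so the possible gain is negligible. By Theorem 2(a), the constant in $K_{\rm comp}$ is exact under (1). Under the usual correspondence between degree $D$ and time $\exp(\tilde\Theta(D))$, the degree $n/M$ also matches the running time in Theorem 2(c).

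That correspondence is a heuristic, and it has counterexamples in other settings [3]. Theorem 3 is a statement about the class in Definition 2, and we do not claim a lower bound for all polynomial-time algorithms.

Without restrictions on the estimator, $K_{\rm stat}$ is the correct order.

**Proposition 4.** Assume (1). If $K\le K_{\rm stat}/2$, every estimator outputs $Y^*$ with probability $o(1)$.

## 6 Illustrative Examples

**The size of the gap.** Take $M=\sqrt n$ and $\rho=1/\sqrt n$. The numbers of clients are as follows.

| | $\lambda<1$ | $\lambda>1$ |
|---|---|---|
| Consensus SDP on all clients, sufficient | $O(n^{3/2}\log n)$ | $O(n^{3/2}\log n)$ |
| Polynomial time, sufficient | $(1+\varepsilon)n^{3/2}/\Gamma(\lambda)$ | $O(n\log n)$ |
| Client degree $c\sqrt n$, necessary | $(1-\varepsilon)n^{3/2}/\Gamma(\lambda)$ | not covered |
| Unlimited computation | $\Theta(n\log n)$ | $\Theta(n\log n)$ |

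**The constant.** The three factors of $\Gamma(\lambda)$ have separate origins. The factor $\lambda$ comes from single edges, which are what the consensus graph adds up. The factor $1/(1-\lambda)$ comes from longer paths inside one view. The exponential comes from cycles, which give weak evidence that a client is reliable. The gain $\Gamma(\lambda)/\lambda$ over single edges is about $1.11$, $2.07$ and $16.5$ at $\lambda=0.1$, $0.5$ and $0.9$, respectively. It diverges as $\lambda\uparrow1$.

## Appendix A: Overview

We prove Theorem 1 by averaging out the signs one at a time, in increasing order of degree. For Theorem 2, we show that any matrix weakly correlated with $Y^*$ identifies the reliable clients, and then construct such a matrix.

For Theorem 3, we construct a random variable $u$ that has the same inner product as $Y^*_{12}$ with every low-degree estimator. Its second moment is bounded by a sum of squared cumulants, which Theorem 1 controls.

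## Appendix B: Proof of Theorem 1

If some $d_v$ is odd, flipping $y_v$ negates the cumulant and preserves the law of $y$. The cumulant is then zero.

For the remaining case we prove a stronger statement. Let $a_v\ge\max(1,d_v-1)$ be any numbers. For a nonempty set $U$ of even size, let $\varphi(U)$ be the geometric mean of the two largest $a_v$ with $v\in U$. Put $\varphi(\emptyset)=1$. We claim that
$$
|\kappa(y^{U_1},\dots,y^{U_t})|\le\prod_k\varphi(U_k). \tag{2}
$$
The theorem follows by taking $a_v=\max(1,d_v-1)$, because $\varphi(U)^2\le\prod_{v\in U}a_v$.

We use induction on $|\bigcup_kU_k|$. If the union is empty, the cumulant is $0$ or $1$. Otherwise choose $v$ in the union with $a:=a_v$ smallest. Let $I=\{k:v\in U_k\}$ and $d=|I|$. We may assume that $d$ is even.

For $J\subseteq I$, let $U_J$ be the symmetric difference of the sets $U_k$, $k\in J$. Write $\log\cosh z=\sum_mc_mz^m/m!$. For even $m\ge2$, the number $|c_m|$ counts alternating permutations of $m-1$ letters, so $|c_m|\le(m-1)!$.

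Work modulo all $z_k^2$. Averaging $\exp(\sum_kz_ky^{U_k})$ over $y_v$ replaces the terms of the exponent with $k\in I$ by
$$
\log\cosh\Big(\sum_{k\in I}z_ky^{U_k\setminus\{v\}}\Big)
=\sum_{\emptyset\ne J\subseteq I,\ |J|\text{ even}}c_{|J|}\,y^{U_J}\prod_{k\in J}z_k.
$$
Now take the remaining expectation and the logarithm, and extract the coefficient of $z_1\cdots z_t$. This gives
$$
\kappa(y^{U_1},\dots,y^{U_t})=\sum_{\mathcal P}\Big(\prod_{J\in\mathcal P}c_{|J|}\Big)\,
\kappa\big((y^{U_J})_{J\in\mathcal P},(y^{U_k})_{k\notin I}\big), \tag{3}
$$
where $\mathcal P$ ranges over the partitions of $I$ into blocks of even size. Each family on the right consists of even sets that avoid $v$, and no degree has increased. The induction hypothesis therefore applies with the same numbers $a_u$.

The quantity $\prod_{k\in J}\varphi(U_k)^2$ is a product of $2|J|$ numbers, each at least $a\ge1$. Since $U_J\subseteq\bigcup_{k\in J}U_k$, the two largest of them have product at least $\varphi(U_J)^2$. Hence
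$$
\varphi(U_J)\le a^{1-|J|}\prod_{k\in J}\varphi(U_k).
$$
By (3), it remains to show that $\sum_{\mathcal P}\prod_{J\in\mathcal P}a\,(|J|-1)!\le a^d$. By the exponential formula, the left side equals
$$
d!\,[z^d](1-z^2)^{-a/2}=\prod_{i=0}^{d/2-1}(d-1-2i)(a+2i)
\le\prod_{i=0}^{d/2-1}(a-2i)(a+2i)\le a^d.
$$
This proves (2). ∎

## Appendix C: Proof of Theorem 2

Surplus clients can be discarded, so we assume that $K$ is polynomial in $n$. We condition on $y^*$ throughout, which makes the clients independent. Multiplying every $W^{(k)}_e$ by $Y^*_e$ reduces the computations to the case $y^*=\mathbf 1$.

The first lemma is essentially the recovery theorem of [8] for our views.

**Lemma 1.** There is $C_0(\lambda)$ such that, for any $\rho\in(0,1]$ and $K\ge C_0n\log n/(\rho^2M)$, the consensus SDP for all $K$ clients has unique solution $Y^*$ w.h.p.

*Proof.* Take $y^*=\mathbf 1$. Let $\chi_e$ be a signed incidence vector of $e$, and put $\Delta=\sum_{k,e}W^{(k)}_e\chi_e\chi_e^\top$. The objective at $Y^*$ exceeds the objective at a feasible $Y$ by $\langle\Delta,Y\rangle$. Since $\Delta\mathbf 1=0$, it suffices to show that $\Delta\succ0$ on $\mathbf 1^\perp$.

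On this space, $\Delta_k=\sum_{e\subseteq S_k}\chi_e\chi_e^\top$ has norm $M$ and mean $\nu I$, where $\nu=M(M-1)/(n-1)$. The matrix Chernoff bound [18, Theorem 1.1] gives, w.h.p.,
$$
\sum_kB_k\Delta_k\succeq\tfrac12K\rho\nu I,\qquad\sum_k\Delta_k\preceq2K\nu I.
$$
Condition on such views and bits. Then $\mathbb E\Delta\succeq\frac12\delta K\rho\nu I$. The square of each centered summand of $\Delta$ is at most $8\chi_e\chi_e^\top$, and these bounds sum to at most $16K\nu I$. By the matrix Hoeffding bound [18, Theorem 1.3], $\Delta\succeq\frac14\delta K\rho\nu I$ except with probability $n\exp(-\delta^2K\rho^2\nu/2048)$. This is $o(1)$ for large $C_0$. ∎

Taking $\rho=1$ shows that $C_0n\log n/M$ reliable clients suffice once they have been identified.

**Lemma 2 (Screening).** There is $c_0(\lambda)>0$ such that, for every fixed symmetric $A$ with entries in $[-1,1]$ and every $\eta>0$,
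$$
\mathbb P\big\{|s_k(A)-B_k\bar A|\ge\eta\ \big|\ B_k\big\}\le4e^{-c_0\eta^2M}.
$$

*Proof.* Given $S_k$ and $B_k$, the mean of the score is $B_k$ times the average of $A_eY^*_e$ over $e\subseteq S_k$. By Hoeffding's inequality, the score deviates from this mean by $\eta/2$ with probability at most $2e^{-\eta^2\lambda(M-1)/16}$.

The average has expectation $\bar A$, and it changes by at most $4/M$ when one node of $S_k$ is replaced. Reveal the nodes of $S_k$ one by one. Azuma's inequality bounds the probability of a deviation $\eta/2$ by $2e^{-\eta^2M/128}$. ∎

### Part (a)

Let $K=\lceil(1+\varepsilon)K_{\rm comp}\rceil$ and $K_1=\lceil(1+\varepsilon/2)K_{\rm comp}\rceil$. Let $\pi_j$ be the probability that $S_k$ contains a given $j$-set, so that $\pi_j\sim(M/n)^j$ for fixed $j$. For an edge $e$ of a fixed $M$-clique, put
$$
w_R=\sum_{\partial\alpha=e,\ |\alpha|\le R}\delta^{2|\alpha|},\qquad\mu=\pi_2\rho w_R,
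$$
where $\alpha$ ranges over edge sets in that clique. We take $y^*=\mathbf 1$.

**Lemma 3.** We have $\mathbb E\Phi^{(k)}_e=\mu$, and $\xi(e,e'):=\mathbb E[\Phi^{(k)}_e\Phi^{(k)}_{e'}]/\mu^2$ is nonnegative. There are constants $R$ and $\theta_0<1$ such that, for large $n$,
$$
\xi(e,e)\le\theta_0nK_1,\qquad\xi(e,e')=O(\rho K_1)\quad(e\ne e').
$$

*Proof.* Condition on a view containing the edges in question. For an unreliable client, $\Phi_e$ has mean $0$, and $\mathbb E\Phi_e\Phi_{e'}$ equals $w_R$ if $e=e'$ and $0$ otherwise. For a reliable client, $\mathbb EW_\alpha=\delta^{|\alpha|}$. Thus $\Phi_e$ has mean $w_R$, and
$$
\mathbb E\Phi_e\Phi_{e'}=\sum_{\alpha,\alpha'}\delta^{|\alpha|+|\alpha'|+|\alpha\triangle\alpha'|}
=\sum_{\alpha,\alpha'}(\lambda/M)^{|\alpha\cup\alpha'|}.
$$
Suppose $\alpha\cup\alpha'$ touches $m$ nodes outside $e\cup e'$. Each of these has degree at least two, and each node of $e\cup e'$ has degree at least one. Hence $|\alpha\cup\alpha'|\ge m+\lceil|e\cup e'|/2\rceil$. There are $O_R(M^m)$ such pairs $(\alpha,\alpha')$. The sum is therefore $O(M^{-1})$ if $e=e'$ and $O(M^{-2})$ otherwise.

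Since $w_R\ge\lambda/M$ and $\rho\to0$, averaging over the view and the bit gives
$$
\xi(e,e)=\frac{1+o(1)}{\pi_2\rho^2w_R}=(1+o(1))\,nK_{\rm comp}\frac{\Gamma(\lambda)}{Mw_R},
\qquad
\xi(e,e')=O\Big(\frac{\pi_3}{\pi_2^2\rho}\Big)=O(\rho K_1).
$$

To bound $w_R$ from below, consider the sets $\alpha$ that are node-disjoint unions of an $m$-edge path joining the ends of $e$ and $n_i$ cycles of length $i$, for $i\ge3$. For fixed $m$ and $(n_i)$ with at most $R$ edges in total, their contribution to $Mw_R$ tends to
$$
\lambda^m\prod_{i\ge3}\frac1{n_i!}\Big(\frac{\lambda^i}{2i}\Big)^{n_i}.
$$
These limits sum to $\Gamma(\lambda)$ over all $m\ge1$ and $(n_i)$. So for a large constant $R$ we have $\liminf Mw_R>\Gamma(\lambda)/(1+\varepsilon/2)$, which gives $\theta_0<1$. ∎

Fix $\theta\in(\theta_0,1)$, and put $L=\lceil\log n/\log(1/\theta)\rceil$ and $N=n-L$. For a path $P$ with successive edges $e_1,\dots,e_L$ and a sequence $\mathbf k$ of $L$ distinct clients in $[K_1]$, put
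$$
F(P,\mathbf k)=\prod_{s=1}^L\Phi^{(k_s)}_{e_s}/\mu.
$$
This has mean $1$. Let $F(P)$ be its average over $\mathbf k$. Let $Z^0_{ij}$ be the average of $F(P)$ over the $L$-edge paths from $i$ to $j$.

**Lemma 4.** We have $\mathbb E(Z^0_{ij})^2=O(1)$ and $\mathbb E(\bar Z^0)^2\le1+o(1)$.

*Proof.* By independence of the clients,
$$
\mathbb E\,F(P,\mathbf k)F(P',\mathbf k')=\prod_{(s,s'):\,k_s=k'_{s'}}\xi(e_s,e'_{s'})\ge0. \tag{4}
$$
For uniform $\mathbf k$ and $\mathbf k'$, any $m$ prescribed coincidences occur with probability at most $(K_1-L)^{-m}$. Suppose $P$ and $P'$ share $j$ edges. Lemma 3 and $\rho L^2\to0$ then give
$$
\mathbb E\,F(P)F(P')\le\prod_{s,s'}\Big(1+\frac{\xi(e_s,e'_{s'})}{K_1-L}\Big)\le(1+o(1))(\theta N)^j.
$$

Fix $P$ and let $P'$ be uniform. The shared edges form node-disjoint maximal runs in $P'$, and each run is a subpath of $P$. A run of $m$ edges is specified by its positions in the two paths and its direction, which gives at most $2(L+1)^2$ choices. It prescribes $m+1$ nodes of $P'$, each at a cost of at most $1/N$ in probability. Summing over the number $t$ of runs, the average of $(\theta N)^j$ is at most
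$$
\sum_{t\ge0}\Big(\frac{2(L+1)^2}{N}\sum_{m\ge1}\theta^m\Big)^t=1+o(1).
$$
This proves the second claim.

For the first claim, let $P'$ be uniform among the paths with the same first and last nodes as $P$. The case $P'=P$ contributes at most $N^{-(L-1)}(\theta N)^L\le1$. Otherwise the runs at the two ends, possibly of length zero, are distinct. Each is determined by its length, and prescribes as many interior nodes as it has edges. These two runs contribute a factor of at most $(1-\theta)^{-2}$. The other runs contribute $1+o(1)$ as before. ∎

For general $y^*$, the statistic $Z^0_{ij}$ is multiplied by $Y^*_{ij}$. Thus $f=Z^0_{12}$ proves the last sentence of Theorem 2.

**Color coding.** Color the nodes with $L+1$ colors and the clients with $L$ colors, uniformly and independently. A pair $(P,\mathbf k)$ has all node colors distinct and all client colors distinct with a fixed probability $p_0\ge e^{-2L-1}$. Take $t_0=\lceil n/p_0\rceil$ independent colorings. Let $\omega(P,\mathbf k)$ be the number of them in which this happens, divided by $t_0p_0$. Define $Z$ like $Z^0$, with $\omega F$ in place of $F$.

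For one coloring, the required sums can be computed by dynamic programming over the two endpoints and the two sets of used colors. As $L=O(\log n)$, the total time is polynomial.

The weights are independent of the data and have mean $1$ and variance at most $1/n$. Hence $\mathbb E\omega\omega'\le1+1/n$ for any two of them. All terms in (4) are nonnegative, so Lemma 4 also holds for $Z$.

**Conclusion.** It follows that $\bar Z\to1$ in probability and that the average of $Z_e^2$ is bounded in probability. Clipping satisfies $|Z_e-A_e\log n|\le Z_e^2/\log n$. Therefore $\bar A\ge1/(2\log n)$ w.h.p.

The clients $k>K_1$ are independent of $A$. By Lemma 2 with $\eta=1/(4\log n)$ and a union bound, step 4 keeps exactly the reliable ones w.h.p. Their number is $\Omega(n/(\rho M))$ w.h.p., which exceeds $C_0n\log n/M$. Lemma 1 with $\rho=1$ completes part (a).

### Part (b)

We use two known limits. Let $H$ be an $M\times M$ symmetric matrix such that $\sqrt MH$ has independent, centered, uniformly bounded entries, with variance $1$ off the diagonal. The entry laws may depend on $M$. Then $\lambda_{\max}(H)\to2$ in probability [4]. For a deterministic unit vector $v$ and fixed $\beta>1$, we have $\lambda_{\max}(H+\beta vv^\top)\to\beta+1/\beta$ in probability [9].

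Restrict $W^{(k)}/\sqrt M$ to $S_k$. Up to $o(1)$ in operator norm, it has the form $H+B_k\sqrt\lambda\,vv^\top$. Its top eigenvalue thus tends to $2$ if $B_k=0$, and to $\sqrt\lambda+1/\sqrt\lambda>2$ if $B_k=1$.

This eigenvalue is a convex, $\sqrt{2/M}$-Lipschitz function of the entries of the report, which are independent given $S_k$ and $B_k$. By Talagrand's inequality [17], a fixed deviation from its median has probability $e^{-\Omega(M)}$. Thresholding between the two limits therefore classifies all clients correctly w.h.p. Lemma 1, applied to the reliable clients, completes part (b).

### Part (c)

Use three batches of $K_0=\lceil2C_0K_{\rm stat}\rceil$ clients, and put $g=\lceil\rho K_0/2\rceil$. Each batch has at least $g$ reliable clients w.h.p.

Solve the consensus SDP for every $g$-subset of the first batch, and keep the solutions of the form $yy^\top$ as candidates. This takes time $K_0^g\,\mathrm{poly}(n)=\exp(O((n/M)\log^2n))$. By Lemma 1, $Y^*$ is a candidate w.h.p.

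A client in the second batch votes for $Y$ if $s_k(Y)\ge3/4$. Select any candidate with at least $g$ votes. By Lemma 2, $Y^*$ qualifies w.h.p. A fixed $Y=yy^\top$ with $\bar Y\le1/2$ qualifies with probability at most
$$
\big(4K_0e^{-c_0M/16}\big)^g=e^{-\Omega(n\log n)}.
$$
A union bound over $y\in\{\pm1\}^n$ shows that the selected candidate has $\bar Y>1/2$ w.h.p.

Finally, keep the clients in the third batch with $s_k(Y)\ge1/4$. By Lemma 2 these are exactly the reliable ones w.h.p., and Lemma 1 applies. ∎

## Appendix D: Proof of Theorem 3

Write $y=y^*$ and $x=y_1y_2$, and let $D=\lfloor cn/M\rfloor$. The case $D=0$ is trivial, so assume $D\ge1$.

First fix the views. Let $Q$ be the uniform distribution on all viewable report entries. Given $y$, the report of client $k$ has density
$$
\Lambda_k=1-\rho+\rho\prod_{e\subseteq S_k}\big(1+\delta W^{(k)}_ey^e\big)
=1+\rho\sum_{\alpha\ne\emptyset}\delta^{|\alpha|}W^{(k)}_\alpha y^{\partial\alpha} \tag{5}
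$$
with respect to $Q$. Note that $\Lambda_k\ge1-\rho$. For $T\subseteq[K]$, put $\Lambda_T=\prod_{k\in T}\Lambda_k$ and
$$
\kappa_T=\kappa\big(x,(\Lambda_k)_{k\in T}\big).
$$
Here the cumulant is taken over uniform $y$ with the reports held fixed, so $\kappa_T$ is a function of the reports in $T$ alone. Our certificate is
$$
u=\sum_{|T|\le D}\frac{\kappa_T}{\Lambda_T}.
$$

**Lemma 5.** For fixed views, every $f$ of client degree at most $D$ satisfies $\mathbb E[uf]=\mathbb E[xf]$. Moreover,
$$
\mathbb Eu^2\le\sum_{1\le|T|\le D}(1-\rho)^{-|T|}\,\mathbb E_Q\kappa_T^2.
$$

*Proof.* For any function $G$ of the labels and reports, $\mathbb EG=\mathbb E_y\mathbb E_Q[G\Lambda_{[K]}]$. Averaging $\Lambda_k$ over report $k$ under $Q$ gives the constant $1$. By multilinearity, averaging $\kappa_T$ over any one report $k\in T$ therefore gives $0$.

Consider a term $f_J$ with $|J|\le D$. We have
$$
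\mathbb E[uf_J]=\sum_{|T|\le D}\mathbb E_y\mathbb E_Q\big[f_J\kappa_T\Lambda_{[K]\setminus T}\big].
$$
If some $k$ lies in $T\setminus J$, only $\kappa_T$ depends on report $k$, and the term vanishes. In the other terms, average out the reports outside $J$. This gives
$$
\mathbb E[uf_J]=\mathbb E_Q\Big[f_J\sum_{T\subseteq J}\kappa_T\,\mathbb E_y\Lambda_{J\setminus T}\Big]
=\mathbb E_Q\big[f_J\,\mathbb E_y[x\Lambda_J]\big]=\mathbb E[xf_J].
$$
The middle equality is the moment–cumulant formula, with partitions grouped by the block containing $x$.

Next,
$$
\mathbb Eu^2=\sum_{T,T'}\mathbb E_y\mathbb E_Q\Big[\kappa_T\kappa_{T'}\frac{\Lambda_{[K]}}{\Lambda_T\Lambda_{T'}}\Big].
$$
If $k$ lies in exactly one of $T$ and $T'$, then $\Lambda_k$ cancels, and averaging over report $k$ gives zero. The term with $T=T'$ equals $\mathbb E_y\mathbb E_Q[\kappa_T^2/\Lambda_T]$. The claim follows from $\Lambda_T\ge(1-\rho)^{|T|}$ and $\kappa_\emptyset=\mathbb Ex=0$. ∎

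By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb Eu^2\le C/n$, where the expectation now includes the views. Put
$$
\tau=\frac{\lambda}{(1-\lambda)M},\qquad\Xi=\exp\Big(\sum_{i\ge3}\frac{\lambda^i}{2i}\Big),
$$
so that $\Gamma(\lambda)=M\tau\Xi$.

**Lemma 6.** Let $U$ be a set of $2j$ nodes in an $M$-clique, and let $w(U)=\sum_{\partial\alpha=U}\delta^{2|\alpha|}$, summed over edge sets in that clique. Then $w(U)\le\Xi\,(2j-1)!!\,\tau^j$.

*Proof.* Remove cycles from $\alpha$ until a forest remains. The forest splits into $j$ edge-disjoint paths that pair up $U$, and there are $(2j-1)!!$ pairings. The paths between two given nodes have total weight at most $\sum_{m\ge1}M^{m-1}\delta^{2m}=\tau$. There are at most $M^i/(2i)$ cycles of length $i$, so all sets of cycles have total weight at most $\prod_{i\ge3}(1+\delta^{2i})^{M^i/(2i)}\le\Xi$. ∎

Expand $\kappa_T$ using (5). Terms in which some $\partial\alpha_k$ is empty have a constant argument and vanish. The monomials $\prod_{k\in T}W^{(k)}_{\alpha_k}$ are orthonormal under $Q$. Hence
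$$
\mathbb E_Q\kappa_T^2=\rho^{2|T|}\sum_{(U_k)_{k\in T}}\kappa\big(x,(y^{U_k})_{k\in T}\big)^2\prod_{k\in T}w(U_k),
$$
where $U_k$ ranges over the nonempty even subsets of $S_k$.

We now average over the independent views. Define
$$
\sigma=\frac{\tau M^2}{n}=\frac{\lambda M}{(1-\lambda)n},\qquad
\gamma=\frac{K\rho^2\Xi\sigma}{1-\rho}=\frac{K}{(1-\rho)K_{\rm comp}}\le1-\varepsilon.
$$
We have $\mathbb P\{U\subseteq S_k\}\le(M/n)^{|U|}$ and $\binom Kt\le K^t/t!$. Together with Lemmas 5 and 6, these give
$$
\mathbb Eu^2\le\sum_{t=1}^D\frac{\gamma^t}{t!}\sum_{1\le j_1,\dots,j_t\le M/2}\ \prod_{k=1}^t\frac{\sigma^{j_k-1}(2j_k-1)!!}{n^{j_k}}
\sum_{\substack{U_1,\dots,U_t\subseteq[n]\\|U_k|=2j_k}}\kappa(x,y^{U_1},\dots,y^{U_t})^2. \tag{6}
$$

To bound the inner sum, let $N_m$ be the sum of $\prod_vh(d_v)$ over all sequences in $[n]^{2m}$, where $d_v$ is the multiplicity of $v$ in the sequence.

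**Lemma 7.** If $1\le m\le n/40$, then $N_m\le e\,m\cdot m!\,(2n)^me^{128m^2/n}$.

*Proof.* Let $H(z)=\sum_dh(d)z^d/d!$, so that $N_m=(2m)!\,[z^{2m}]H(z)^n$. For $d\ge4$ we have $h(d)/d!\le e^{d-1}$. Thus, for $z^2\le1/20$,
$$
H(z)\le1+\frac{z^2}2+\frac{e^3z^4}{1-e^2z^2}\le\exp\Big(\frac{z^2}2+32z^4\Big).
$$
The coefficients of $H$ are nonnegative, so evaluating at $z^2=2m/n$ gives
$$
N_m\le(2m)!\Big(\frac n{2m}\Big)^me^{m+128m^2/n}.
$$
Now use $(2m)!\le4^m(m!)^2$ and $m!\le e\,m\,(m/e)^m$. ∎

Fix $j_1,\dots,j_t$ and let $\ell=\sum_kj_k$. By symmetry, the inner sum in (6) is unchanged if $(1,2)$ is replaced by any ordered pair of distinct nodes. List that pair, followed by each $U_k$ in any order. Different choices produce different sequences of length $2\ell+2$. By Theorem 1, the inner sum is therefore at most
$$
\frac{N_{\ell+1}}{n(n-1)\prod_k(2j_k)!}.
$$

Take $c\le1/40$ and put $\beta=e^{128c}>1$. Since $\ell+1\le DM/2+1\le DM\le cn$, Lemma 7 gives
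$$
\frac{N_{\ell+1}}{n(n-1)(2n)^\ell}\le\frac{2e(\ell+1)^2\,\ell!\,\beta^{\ell+1}}{n-1}\le\frac{C_1}{n}\,\ell!\,\beta^{2\ell},
$$
where $C_1$ depends only on $c$. Substituting into (6) and using $(2j-1)!!/(2j)!=1/(2^jj!)$, we obtain
$$
\mathbb Eu^2\le\frac{C_1}n\sum_{t=1}^D(\gamma\beta^2)^t\sum_{\ell\ge t}(\sigma\beta^2)^{\ell-t}
\sum_{\substack{j_1+\dots+j_t=\ell\\j_k\ge1}}\frac{\ell!}{t!\,j_1!\cdots j_t!}.
$$

The innermost sum is the Stirling number ${\ell\brace t}$. For $0\le z<1/t$, its generating function is
$$
\sum_{\ell\ge t}{\ell\brace t}z^{\ell-t}=\prod_{i=1}^t(1-iz)^{-1}.
$$
We have $D\sigma\le c\lambda/(1-\lambda)$, and $\beta\to1$ as $c\to0$. So we can choose $c=c(\lambda,\varepsilon)$ small enough that $D\sigma\beta^2<1$ and
$$
\frac{\gamma\beta^2}{1-D\sigma\beta^2}\le1-\frac\varepsilon2.
$$
Then
$$
\mathbb Eu^2\le\frac{C_1}n\sum_{t\ge1}\Big(1-\frac\varepsilon2\Big)^t\le\frac{2C_1}{\varepsilon n}.
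$$
This proves the first inequality of the theorem with $C=2C_1/\varepsilon$. The second follows from
$$
\mathbb E(f-x)^2\ge1-2\sqrt{C\,\mathbb Ef^2/n}+\mathbb Ef^2\ge1-\frac Cn.\qquad∎
$$

## Appendix E: Proof of Proposition 4

Let $X$ be the number of nodes that lie in no reliable client's view. A given node has this property with probability $q_0=(1-\rho M/n)^K\ge n^{-1/2-o(1)}$. Two given nodes both have it with probability
$$
(1-2\rho M/n+\rho\pi_2)^K\le q_0^2\exp\big(O(K\rho M^2/n^2)\big)=(1+o(1))q_0^2,
$$
by (1). Chebyshev's inequality shows that $X\to\infty$ in probability.

Given the views, the reports, the bits and all other labels, the labels of these $X$ nodes remain independent and uniform. Since $Y^*$ determines $y^*$ up to sign, any estimator succeeds with probability at most $\mathbb E\,2^{1-X}=o(1)$. ∎
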